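# Transelliptical Graphical Models with Unknown Observation Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study transelliptical graphical models in which each of $d$ latent variables is observed through its own unknown noisy channel. Apart from a nondegeneracy condition, a channel only has to report the sign of a large input with stretched-exponentially small error. When the latent vector is Gaussian, the graph is not identifiable. We show that in high dimensions a varying radial variable restores it.

Suppose the latent vector is a well-conditioned Gaussian scale mixture whose scale has density of order $x^{-\nu-1}$ at infinity, as for the multivariate $t_\nu$. From $n\le d$ observations, one weighted Gram matrix estimates the latent correlations at the parametric rate up to logarithms, without knowledge of the channels or the radial law. For sub-Gaussian channel errors and $d\ge n\,\mathrm{polylog}(n)$, the entrywise minimax rate is $\sqrt{(\log d)/n}\,\log^{\nu/2}(n/\log d)$. For bounded degree, this is also the order of the weakest recoverable edge. Finally, for a known radial law and under a monotonicity condition on the channels, uniformly consistent recovery is possible if and only if the support points of the squared scale have an infinite sum.

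## 1 Introduction

We consider the problem of learning a high dimensional graph among variables that are not observed exactly. A latent vector $Z=(Z_1,\dots,Z_d)^T$ has generalized correlation matrix $\Sigma$, and its graph $\mathcal G$ joins $j$ and $k$ when $\Theta:=\Sigma^{-1}$ has $\Theta_{jk}\neq0$. We observe $n$ independent copies of $X$, where $X_j$ is a measurement of $Z_j$.

Semiparametric graph estimation treats the case in which $X_j$ is an unknown monotone function of $Z_j$. The nonparanormal model [16] takes $Z$ to be Gaussian. The transelliptical model of Liu, Han and Zhang [15] takes it to be elliptical, and [15] shows that Kendall's tau followed by CLIME [5] retains the parametric rate. Confidence intervals are developed in [2], and thresholded Gaussian variables are treated in [10]. In all of these models the measurement is deterministic. The radial variable of the elliptical law is regarded as a nuisance, and it weakens the meaning of a missing edge [15, 22].

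Random measurements are much harder. A known noise covariance can be subtracted [18]. With unknown noise variances, even a Gaussian graph is determined only up to an equivalence class [14, 23]. For example, adding Gaussian noise to the middle variable of a Gaussian path on three nodes produces a Gaussian vector whose graph is a triangle. Robust estimators tolerate occasional corrupted cells, but their error bounds contain a term that does not vanish with $n$ [17].

In this paper, we let the conditional law of $X_j$ given $Z_j$ be unknown, nonparametric and different for every $j$. It need not be additive, smooth or invertible. We show that the radial variable can make this problem solvable, because it changes the strength of the signal from one observation to the next while the channels stay fixed. Under the channel conditions of Definition 3.2, and for well-conditioned $\Sigma$, we obtain three results.

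1. **An exact criterion** (Theorem 3.1). For a known radial law, and under one further monotonicity condition, we determine which Gaussian scale mixtures allow consistent recovery as $d\to\infty$. The answer is a Müntz condition on the support of the scale.
2. **Nearly parametric rates** (Theorem 5.1). For an unknown radial law with a polynomially decaying density and $d\ge n$, a simple estimator loses only logarithms. For sub-Gaussian channel errors, any radial density that is positive and continuous near infinity gives the exponent $1/2-\epsilon$ for every $\epsilon>0$.
3. **A matching lower bound** (Theorem 5.2). For $t$-like radial tails, bounded degree and $d\ge n\,\mathrm{polylog}(n)$, the power of the logarithm is optimal for both parameter estimation and graph recovery.

Thus heavy-tailed transelliptical models support an inference that is impossible in the nonparanormal model.

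## 2 Background on Elliptical Distributions

A centered elliptical vector has the form $\xi\Sigma^{1/2}U$, where $U$ is uniform on the unit sphere and $\xi\ge0$ is independent of $U$. The generators that are valid in every dimension are those of Gaussian scale mixtures [11]. We work with these, and return to general $\xi$ in Remark 5.1.

**Definition 2.1 (latent vector).** Let $\Sigma$ be a positive definite correlation matrix. We set $Z=RG$, where $G\sim N_d(0,\Sigma)$ and $R>0$ is independent of $G$ with law $\mu$. We write $u:=1/R$, and call $r:=d/\|\Sigma\|_2$ the effective rank.

The multivariate $t_\nu$ has $R=\sqrt\nu/\chi_\nu$. For every $\mu$, the graph $\mathcal G$ is the conditional independence graph of $Z$ given $R$ (see [12]).

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $\varphi_\rho$ be the density of a standard normal pair $(G_1,G_2)$ with correlation $\rho=\sin\theta$, where $|\theta|<\pi/2$. We use three classical identities:

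$$\mathbb E[\operatorname{sign}G_2\mid G_1]=2\Phi(G_1\tan\theta)-1,\tag{1}$$

$$\mathbb E\big[\operatorname{sign}(G_1)I(|G_1|>x)\operatorname{sign}(G_2)\big]=\frac2\pi\int_0^\theta e^{-x^2/(2\cos^2\beta)}d\beta\qquad(x\ge0),\tag{2}$$

$$2\{1-\Phi(x)\}=\frac2\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2\beta)}d\beta\qquad(x\ge0).\tag{3}$$

Identity (2) holds because its left side vanishes at $\rho=0$ and has $\rho$-derivative $4\varphi_\rho(x,0)$. Identity (3) is Craig's formula.

We write $\|\cdot\|_{\max}$, $\|\cdot\|_2$ and $\|\cdot\|_{L_1}$ for the largest absolute entry, the spectral norm and the largest absolute column sum of a matrix. The constants $c,C>0$ may change from line to line and never depend on $n$ or $d$.

## 3 Noisy Transelliptical Graphical Models

**Definition 3.1 (noisy transelliptical distribution).** A random vector $X$ is noisy transelliptical if, given $Z$, its coordinates are independent and the law of $X_j$ depends only on $Z_j$. This conditional law is the $j$-th channel.

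Our procedures use only whether a measurement is low, middle or high. Fix two cut points for each variable, and let $Y_j\in\{-1,0,1\}$ record the category of $X_j$. For a binary variable the middle category is empty. Define

$$o_j(z):=\mathbb E[Y_j\mid Z_j=z],\qquad m_j(z):=\mathbb P(Y_j=0\mid Z_j=z),\qquad m:=\frac1d\sum_jm_j .$$

**Definition 3.2 (model class).** For $B\ge3$ and $0<\alpha\le2$, the class $\mathcal P(B,\alpha)$ consists of the models that satisfy:

- **(A1)** $\mathbb P(Y_j\ne\operatorname{sign}z\mid Z_j=z)\le B\exp\{-(|z|/B)^\alpha\}$ for all $j$ and $z\neq0$;
- **(A2)** $m(z)\ge1/B$ for $|z|\le1/B$;
- **(A3)** $|\Sigma_{jk}|\le1-1/B$ for $j\ne k$.

The basic example is $X_j=g_j(Z_j+\varepsilon_j)$, where $g_j$ is an unknown strictly increasing function and $\varepsilon_j$ has an unknown law. Condition (A1) holds with $\alpha=2$ for sub-Gaussian noise and $\alpha=1$ for subexponential noise, provided the cut points are bounded on the latent scale. Condition (A2) holds if the cut points enclose, with a margin, a fixed portion of the noise law. Taking $\varepsilon_j=0$ gives the transelliptical model.

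The class also contains ordinal responses with unknown exponentially tailed links, and Poisson counts with means $\exp(a_j+b_jZ_j)$, $b_j>0$. Since (A2) concerns an average, any fixed fraction below one of the variables may be binary.

Two conditional means drive the analysis. Let $\widehat T$ be the fraction of an observation's coordinates that fall in the middle category, and put

$$T(u):=\mathbb E[\widehat T\mid u]=u\int m(z)\varphi(uz)\,dz,\qquad\Psi_{jk}(u):=\mathbb E[Y_jY_k\mid u]\quad(j\neq k).$$

**Lemma 3.1.** In $\mathcal P(B,\alpha)$, the function $T$ is $C$-Lipschitz, and

$$c\min(u,1)\le T(u)\le Cu,\qquad\mathbb E\big[(\widehat T-T(u))^2\mid u\big]\le1/r .$$

*Proof.* By (A1), $\int m\le C$. This bounds both $T(u)/u$ and $T'(u)=\int m(z)(1-u^2z^2)\varphi(uz)dz$. By (A2), $T(u)\ge B^{-1}\mathbb P(|G_1|\le u/B)$.

Given $Z$, the variance of $\widehat T$ is at most $1/(4d)$. Let $a_l\in\mathbb R^d$ collect the $l$-th normalized Hermite coefficients of the functions $m_j(\cdot/u)$. Schur's inequality gives $\|\Sigma^{\circ l}\|_2\le\|\Sigma\|_2$ for the entrywise powers, so

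$$\operatorname{Var}\Big(\sum_jm_j(G_j/u)\Big)=\sum_{l\ge1}a_l^T\Sigma^{\circ l}a_l\le d\|\Sigma\|_2/4 .$$

Divide by $d^2$ and add the two contributions. ∎

**Lemma 3.2.** Put $\Psi_{jk}(0):=\frac2\pi\arcsin\Sigma_{jk}$. In $\mathcal P(B,\alpha)$ we have $|\Psi_{jk}(u)-\Psi_{jk}(0)|\le C_0u$, where $C_0=C_0(B,\alpha)$. Moreover, $\Psi_{jk}$ extends analytically to the sector $|\arg u|<\pi/4$, where $|\Psi_{jk}(u)|\le|u|^2/\operatorname{Re}(u^2)$.

*Proof.* By (A1), $\mathbb P(Y_j\ne\operatorname{sign}Z_j\mid u)\le Cu$. The first claim follows from (2) with $x=0$. For the second, write

$$\Psi_{jk}(u)=u^2\iint o_j(z)o_k(z')\varphi_\rho(uz,uz')\,dz\,dz',\qquad\rho=\Sigma_{jk},$$

and use $|o_j|,|o_k|\le1$. ∎

So the noise disappears at $u=0$, and the question is whether the values of $u$ that actually occur determine this limit. To order observations over the whole range of $u$, we use one further condition. It is needed only in the next theorem.

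- **(A4)** $m(z)+m(-z)$ is nonincreasing in $z>0$.

It holds, for instance, for symmetric unimodal additive noise with cut points that are symmetric on the latent scale.

**Theorem 3.1 (which radial laws determine the graph).** Fix $\mu$ and $\alpha$. Let $S$ be the set of positive points in the support of the law of $R^2$. Let $\mathcal P_\mu(B)$ consist of the models in $\mathcal P(B,\alpha)$ that have radial law $\mu$, satisfy (A4), and have $\|\Sigma\|_2\le B$.

(i) If $\sum_{t\in S}t=\infty$, then for every $B$ there is an estimator $\widetilde\Sigma$, which may depend on $\mu$, such that $\|\widetilde\Sigma-\Sigma\|_{\max}\to0$ in probability, uniformly over $\mathcal P_\mu(B)$, as $d\to\infty$ and $n/\log d\to\infty$.

(ii) If $\sum_{t\in S}t<\infty$, there is a $B$ such that, for every $d\ge4$, two members of $\mathcal P_\mu(B)$ give the same law of $X$, although one has the empty graph and the other has an edge with partial correlation $1/2$.

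*Proof of (i).* We first recover the radial variables. By (A4), there is a finite measure $\eta$ with $\{m(z)+m(-z)\}/2=\eta((z,\infty))$ for almost every $z>0$. By (A1) and (A2), $\eta([1/B,a])\ge1/(2B)$ for a constant $a=a(B,\alpha)$. Since $T(u)=\int\{2\Phi(us)-1\}d\eta(s)$, we get $T'(u)\ge c\varphi(au)$. Hence $v:=\Phi(au)$ equals $\psi(T(u))$ for a nondecreasing $C$-Lipschitz function $\psi$ on $\mathbb R$.

Rank the observations by $\widehat T_i$, breaking ties arbitrarily. Let $\hat u_i$ be the quantile of the known law of $u$ at level $\mathrm{rank}_i/(n+1)$, and put $\hat v_i=\Phi(a\hat u_i)$. The numbers $\psi(\widehat T_i)$ are ordered like the $\widehat T_i$, and sorting is an $\ell_1$ contraction. Together with the convergence of the empirical quantiles of $v$, this gives

$$\frac1n\sum_i|\hat v_i-v_i|\le\frac Cn\sum_i|\widehat T_i-T(u_i)|+o_P(1)=o_P(1),\tag{4}$$

uniformly over the class, by Lemma 3.1.

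Let $\mathcal F$ be the set of functions $F$ that are analytic in the sector, are real on $(0,\infty)$, and satisfy the two bounds of Lemma 3.2 with $F(0):=F(0+)$. By Montel's theorem, $\mathcal F$ is compact under locally uniform convergence. The first bound makes $F\mapsto F(0)$ continuous. Let $\widehat F_{jk}$ minimize $n^{-1}\sum_i\{Y_{ij}Y_{ik}-F(\hat u_i)\}^2$ over $\mathcal F$, and set $\widetilde\Sigma_{jk}=\sin\{\frac\pi2\widehat F_{jk}(0)\}$ and $\widetilde\Sigma_{jj}=1$.

On $(0,\infty)$ the class $\mathcal F$ is bounded by one and equicontinuous on compact intervals. A large compact interval contains all but an arbitrarily small fraction of the $u_i$. By (4), replacing $\hat u_i$ with $u_i$ therefore changes the criterion by $o_P(1)$, uniformly in $F,j,k$. Next apply Hoeffding's inequality on a finite net of $\mathcal F$ restricted to such an interval, and take a union bound over $j,k$. Since $n/\log d\to\infty$, the criterion converges uniformly to its expectation. Consequently

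$$\max_{j\ne k}\int\{\widehat F_{jk}(1/x)-\Psi_{jk}(1/x)\}^2\,d\mu(x)=o_P(1).$$

By compactness, it remains to show that two members of $\mathcal F$ that agree at every $u=t^{-1/2}$, $t\in S$, also agree at $0$. Write their difference as a function $E(\lambda)$ of $\lambda=u^2$, analytic for $\operatorname{Re}\lambda>0$. There are three cases.

- If $S$ is unbounded, then $E(0+)=0$ by continuity.
- If $S$ accumulates in $(0,\infty)$, then $E\equiv0$.
- Otherwise $S$ is a sequence that decreases to zero and has infinite sum. The function $E(\lambda)/\lambda$ is bounded on $\operatorname{Re}\lambda>1$, and its zeros $1/t$ violate the Blaschke condition. Again $E\equiv0$. ∎

*Proof of (ii).* We use the Remez inequality of Borwein and Erdélyi [4]. Let $0=\beta_0<\beta_1<\cdots$ satisfy $\sum_{k\ge1}1/\beta_k<\infty$, and let $\sigma>0$. There is a constant $C$ such that $\sup_{[0,x_0]}|P|\le C\sup_A|P|$ for every $P\in\operatorname{span}\{x^{\beta_k}\}$ and every $A\subset[x_0,1]$ of measure at least $\sigma$.

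List the numbers $t^{-1/2}$, $t\in S$, as $u_0<u_1<\cdots$. Take $\theta=\pi/6$, and for $z>0$ define

$$g_u(z)=u\varphi(uz),\qquad f_u(z)=g_u(z)\{2\Phi(uz\tan\theta)-1\}.$$

Consider finite sums $g=\sum_ka_kg_{u_k}$ and $f=\sum_ka_kf_{u_k}$, with norms taken in $L^1(0,\infty)$. By (3),

$$f(z)=g(z)-\frac2\pi\int_0^{\pi/2}g(c_\beta z)\,d\beta,\qquad c_\beta:=\Big(1+\frac{\tan^2\theta}{\sin^2\beta}\Big)^{1/2}\ge\frac1{\cos\theta}.$$

Thus $\|f\|_1\ge(1-\cos\theta)\|g\|_1$, and $\int_a^\infty|f|\le2\int_a^\infty|g|$ for every $a>0$.

The set $\{z\in[\frac12,1]:|g(z)|\le4\|g\|_1\}$ has measure at least $1/4$. Apply the Remez inequality with $x=e^{-z^2/2}$ and $\beta_k=u_k^2-u_0^2$, extending this sequence if it is finite. We obtain $|g(z)|\le Ce^{-u_0^2z^2/2}\|g\|_1$ for $z\ge1$. Hence there is an $a=a(\mu)$ such that, for all coefficients,

$$\int_a^\infty|f|\le\int_0^a|f|.\tag{5}$$

By (5) and the Hahn–Banach theorem, there is a function $o:(0,a]\to[-1,1]$ with $\int_0^aof=-\int_a^\infty f$ for all such $f$. Set $o=1$ on $(a,\infty)$ and extend it to an odd function.

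Now take $X=Y$ with the following channels. Let $Y_1\in\{\pm1\}$ have conditional mean $o(Z_1)$, let $Y_2=\operatorname{sign}Z_2$, and let $Y_j=\operatorname{sign}(Z_j)I(|Z_j|>1)$ for $j\ge3$. Let $\Sigma$ be the identity except that $\Sigma_{12}\in\{0,1/2\}$. Both models belong to $\mathcal P_\mu(B)$ with $B=\max(3,a)$.

When $\Sigma_{12}=1/2$, identity (1) gives $\Psi_{12}(u_k)=2\int_0^\infty of_{u_k}=0$. So in both models, given $R$, the pair $(Y_1,Y_2)$ is uniform on $\{\pm1\}^2$ and independent of the other coordinates. The two laws coincide. ∎

**Remark 3.1.** High dimension is essential. In the last construction, with any $\mu$ and fixed $d$, the edge affects the law of $Y$ only through the numbers $\mathbb E[\Psi_{12}(u)\{2\Phi(u)-1\}^l]$, $0\le l\le d-2$. The corresponding mixtures of the $f_u$ span a finite dimensional subspace of $L^1$, on which (5) holds for large $a$. Thus for each fixed $d\geq4$ and each $\mu$, the graph is unidentifiable once $B$ is large enough.

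## 4 Extrapolation-based Regularization Estimator

The estimator in Theorem 3.1 needs $\mu$ and comes with no rate. We now construct one that estimates neither $\mu$, nor the channels, nor the individual $u_i$. Condition (A4) is dropped from here on.

### 4.1 The Middle Fraction and its Polynomial Property

Both $T$ and $\Psi_{jk}$ depend on the unknown channels. Nevertheless, up to an exponentially small error, $\Psi_{jk}$ is an even polynomial in $T$ whose constant term is free of the channels.

**Theorem 4.1.** There is a $b_*=b_*(B,\alpha)>0$ with the following property. Let $p\ge1$ be an integer and let $0<b\le b_*p^{1/2-1/\alpha}$. For every model in $\mathcal P(B,\alpha)$ and all $j\ne k$, there is an even polynomial $q$ of degree at most $2p$ such that $q(0)=\frac2\pi\arcsin\Sigma_{jk}$ and

$$|\Psi_{jk}(u)-q(x)|\le\frac Cb\big(e^{-p}+|x-T(u)|\big)\qquad\text{for all }u>0,\ x\in[0,b].$$

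*Proof.* Put $a=Bp^{1/\alpha}$ and $\rho=\Sigma_{jk}=\sin\theta$. Let $\bar m$ and $e_j$ equal $m$ and $o_j-\operatorname{sign}$ on $[-a,a]$ and vanish elsewhere. Define

$$\bar T(u)=u\int\bar m(z)\varphi(uz)\,dz,$$

$$\begin{aligned}\bar\Psi(u)=\frac{2\theta}\pi&+u\int(e_j+e_k)(z)\,\varphi(uz)\{2\Phi(uz\tan\theta)-1\}\,dz\\&+u^2\iint e_j(z)e_k(z')\varphi_\rho(uz,uz')\,dz\,dz'.\end{aligned}$$

By (1), these are the functions $T$ and $\Psi_{jk}$ for channels that have been made exact outside $[-a,a]$. So (A1) gives, for all $u>0$,

$$0\le T-\bar T\le Be^{-p},\qquad|\Psi_{jk}-\bar\Psi|\le4Be^{-p}.\tag{6}$$

Both new functions are entire, $\bar T$ is odd, and $\bar\Psi$ is even. By (A2), $\tau:=\bar T'(0)\ge c$.

For complex $u$, condition (A3) bounds the Gaussian factors in these integrals by $Ce^{C|u|^2z^2}$ or $Ce^{C|u|^2(z^2+z'^2)}$. Let $\varrho=c_1p^{1/2-1/\alpha}\le c_1$. If $|u|\le\varrho$ and $|z|\le a$, then $|u|^2z^2\le c_1^2B^2(|z|/B)^\alpha$. For small $c_1$, the decay in (A1) therefore dominates this growth. On $|u|\le\varrho$ we obtain

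$$|\bar\Psi(u)|\le C,\qquad|\bar T(u)-\tau u|\le C|u|^3\le\tau|u|/4 .$$

By Rouché's theorem, for $|x|<\tau\varrho/2$ the equation $\bar T(u)=x$ has exactly one solution in $|u|<\varrho$, and it is simple. The resulting inverse is analytic and odd. Hence $F:=\bar\Psi\circ\bar T^{-1}$ is even, analytic and bounded by $C$ on $|x|<\tau\varrho/2$, with $F(0)=2\theta/\pi$.

Choose $b_*$ so small that $8b<\tau\varrho/2$ and, by Lemma 3.1, $T(u)\le2b$ implies $u<\varrho$. Let $q$ be the Taylor polynomial of $F$ of degree $2p$. By Cauchy's estimates, $|F-q|\le Ce^{-p}$ on $[0,b]$, and $F$ is $(C/b)$-Lipschitz on $[0,2b]$.

If $T(u)\le2b$, then $\bar\Psi(u)=F(\bar T(u))$, and the claim follows from (6). If $T(u)>2b$, then $|x-T(u)|>b$, and the claim follows from $|\Psi_{jk}(u)|+|q(x)|\le C$. ∎

### 4.2 Extrapolation-based Regularization Method

Assume $d\ge3$ and $N:=n/\log d\ge3$. Put

$$L=\log N,\qquad p=\lceil L\rceil,\qquad b=b_0\,p^{1/2-1/\alpha},\qquad K(x)=(1-x^2/b^2)_+,$$

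where $b_0\le b_*$ is a sufficiently small constant depending on $B$ and $\alpha$.

Regress $Y_{ij}Y_{ik}$ on $1,\widehat T_i^2,\dots,\widehat T_i^{2p}$ by least squares with weights $K(\widehat T_i)$. The fitted intercept is $\sum_iw_iY_{ij}Y_{ik}$, with the same coefficients $w_i$ for every pair. Define

$$\widehat S_{jk}=\sin\Big(\frac\pi2\sum_{i=1}^nw_iY_{ij}Y_{ik}\Big)\quad(j\ne k),\qquad\widehat S_{jj}=1 .\tag{7}$$

If the regression is singular, set $\widehat S=I_d$. The cost is one regression with $p+1$ columns and one weighted Gram matrix.

As in [15], we pass this matrix to CLIME [5]:

$$\min_\Omega\sum_{j,k}|\Omega_{jk}|\quad\text{subject to}\quad\|\widehat S\Omega-I_d\|_{\max}\le\lambda .$$

Let $\widehat\Theta$ be the solution, symmetrized by keeping the entry of smaller magnitude in each pair. Let $\widehat{\mathcal G}$ contain the pairs with $|\widehat\Theta_{jk}|>2M\lambda$, where $M\ge\|\Theta\|_{L_1}$. The following deterministic lemma is the argument of [5].

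**Lemma 4.1.** Suppose $\|\widehat S-\Sigma\|_{\max}\le\delta$ and $\lambda=M\delta$. Then $\|\widehat\Theta-\Theta\|_{\max}\le2M^2\delta$. If each column of $\Theta$ has at most $s$ nonzero entries, then $\|\widehat\Theta-\Theta\|_2\le4sM^2\delta$.

*Proof.* The matrix $\Theta$ is feasible and the program separates over columns. So each column of the solution $\Omega$ has no larger $\ell_1$ norm than the same column of $\Theta$. The identity $\Omega-\Theta=\Theta(\widehat S\Omega-I_d)+(I_d-\Theta\widehat S)\Omega$ gives the entrywise bound. Symmetrization preserves both facts. In each column, the $\ell_1$ error off the support is then at most the $\ell_1$ error on it. Finally, $\|\cdot\|_2\le\|\cdot\|_{L_1}$ for symmetric matrices. ∎

The lemma also applies to $\widetilde\Sigma$. In case (i) of Theorem 3.1, for large $d$, a sample of size $O(\log d)$ therefore recovers the graph with any prescribed probability below one, provided $M$ is bounded and the nonzero $|\Theta_{jk}|$ are bounded away from zero.

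## 5 Asymptotic Properties

Throughout this section, $\kappa:=1/2+1/\alpha$ and $h:=b/p\asymp L^{-\kappa}$. The estimator behaves as if the noise were absent from the observations with $u\lesssim h$, although on those observations it is only logarithmically small.

### 5.1 Upper Bounds

**Theorem 5.1.** Consider a model in $\mathcal P(B,\alpha)$, and define $\delta$ in either of the following cases.

(a) If $\mu(dx)\ge B^{-1}x^{-\nu-1}dx$ on $[B,\infty)$ for some $\nu>0$, let $\omega=3+\kappa(\nu+1)$ and

$$\delta=C\Big(L^{\kappa\nu/2}\sqrt{\frac{\log d}n}+\frac{L^\omega}{\sqrt r}\Big),\qquad C=C(B,\alpha,\nu,b_0).$$

(b) If $\alpha=2$ and $\mu$ has a density that is bounded away from zero on each compact subset of $[B,\infty)$, fix $\epsilon>0$ and let

$$\delta=CN^\epsilon\big(N^{-1/2}+r^{-1/2}\big),\qquad C=C(B,\mu,\epsilon,b_0).$$

Then, with probability at least $1-d^{-2}$, we have $\|\widehat S-\Sigma\|_{\max}\le\delta$. On this event, with $\lambda=M\delta$:

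- (Parameter estimation) If $\Theta$ has at most $s$ nonzero entries per column, then $\|\widehat\Theta-\Theta\|_2\le4sM^2\delta$.
- (Graph recovery) If every nonzero $|\Theta_{jk}|$ exceeds $4M^2\delta$, then $\widehat{\mathcal G}=\mathcal G$.

*Proof.* By Lemma 4.1, it suffices to bound $\|\widehat S-\Sigma\|_{\max}$. This error is at most $2$, so we may assume that $N$ exceeds any fixed constant.

*Step 1: reduction to two design constants.* Let $\mathcal Q$ be the space of even polynomials of degree at most $2p$. Put

$$\|q\|_n^2=\sum_iK(\widehat T_i)q(\widehat T_i)^2,\qquad V=\sup_{0\ne q\in\mathcal Q}\frac{q(0)^2}{\|q\|_n^2},\qquad H=\sup_{0\ne q\in\mathcal Q}\frac{\sup_xK(x)q(x)^2}{\|q\|_n^2}.$$

Clearly $V\le H$. Suppose $H<\infty$, so that the regression is nonsingular. Let $Q\in\mathcal Q$ represent the functional $q\mapsto q(0)$ in the inner product of $\|\cdot\|_n$, and let $W=KQ$. Then $w_i=W(\widehat T_i)$ and $\|Q\|_n^2=V$. It follows that

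$$\sum_iw_iq(\widehat T_i)=q(0)\ \ (q\in\mathcal Q),\qquad\sum_iw_i^2\le V,\qquad\sup|W|\le H,\qquad\operatorname{Lip}(W)\le\frac{Cp^2H}b .\tag{8}$$

The last bound is Markov's polynomial inequality on $[-b,b]$; note that $W$ is continuous and vanishes outside this interval.

Write $T_i=T(u_i)$ and $\Delta=n^{-1}\sum_i|\widehat T_i-T_i|$. By Lemma 3.1 and Bernstein's inequality for bounded variables, with probability at least $1-d^{-3}$,

$$\Delta\le C(r^{-1/2}+N^{-1}).$$

Fix $j\ne k$. Let $q$ be the polynomial of Theorem 4.1, and let $\zeta_i=Y_{ij}Y_{ik}-\Psi_{jk}(u_i)$. The error of the intercept is

$$\sum_iw_i\{\Psi_{jk}(u_i)-q(\widehat T_i)\}+\sum_i\{W(\widehat T_i)-W(T_i)\}\zeta_i+\sum_iW(T_i)\zeta_i .$$

By Theorem 4.1 and (8), the first two sums are together at most $CnHp^2b^{-1}(\Delta+N^{-1})$ in absolute value.

In the third sum, $W$ depends on the data. However, the vector $(W(T_i))_i$ lies in the span of the vectors $(K(T_i)T_i^{2l})_i$, $0\le l\le p$, and this span depends only on $u_1,\dots,u_n$. Let $\Pi$ be the projection onto it. Given the $u_i$, the $\zeta_i$ are independent, centered and bounded. Apply Hoeffding's inequality on a $\frac12$-net of the unit sphere of the span, which has at most $5^{p+1}$ points. With probability at least $1-d^{-3}$, we get $\|\Pi\zeta\|^2\le C(p+\log d)$ for all pairs $j,k$. Also, by (8),

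$$\sum_iW(T_i)^2\le V+CnH^2p^2b^{-1}\Delta .$$

Now use the Cauchy–Schwarz inequality, the bound $(p+\log d)/n\le2p/N$, and the Lipschitz property of the sine. This yields

$$\|\widehat S-\Sigma\|_{\max}\le C\sqrt{V(p+\log d)}+\frac{CnHp^2}b\big(r^{-1/2}+N^{-1}\big).\tag{9}$$

*Step 2: the design constants in case (a).* For $q\in\mathcal Q$, set $\tilde q(\vartheta)=q(b\sin\vartheta)\cos\vartheta$. This is a trigonometric polynomial of degree at most $2p+1$. Its modulus is even and $\pi$-periodic, and $\tilde q(\vartheta)^2=K(x)q(x)^2$ at $x=b\sin\vartheta$.

Divide $[0,\pi/2]$ into $16p$ equal arcs. Let $I_l$ be the image of the $l$-th arc under $b\sin(\cdot)$, and let $n_l$ count the $\widehat T_i$ in $I_l$. By Bernstein's derivative inequality, a trigonometric polynomial of degree at most $5p$ keeps at least half its maximal modulus throughout an arc that contains a maximizer. Applied to $\tilde q$, this gives $H\le4/\min_ln_l$.

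Apply the same fact to $\tilde qD$, where

$$D(\vartheta)=\frac{\sin((2p+1)\vartheta)}{(2p+1)\sin\vartheta}.$$

We have $D(0)=1$, and $|D|\le C/l$ on the $l$-th arc. So for some $l$ we have $|\tilde q|\ge cl|q(0)|$ on the whole $l$-th arc. This gives $V\le C/\min_l(l^2n_l)$.

It remains to bound the counts. On the middle third $I_l'$ of $I_l$ we have $x\asymp lh$. The length of $I_l'$ is at least $ch$ for $l\le8p$, and at least $ch/p$ for every $l$. By Lemma 3.1, the set $T^{-1}(I_l')$ has Lebesgue measure at least $c|I_l'|$, and $u\asymp lh$ on it. For small $b_0$ it lies in $(0,1/B]$, where the law of $u$ dominates $B^{-1}u^{\nu-1}du$. Therefore

$$\mathbb P(T(u)\in I_l')\ge ch^\nu l^{-2}.$$

We may assume that $r^{-1/2}\le c'h/p$ for a small constant $c'$, since otherwise $\delta\ge2$ for large $C$. Chebyshev's inequality then gives $\mathbb P(\widehat T\in I_l)\ge ch^\nu l^{-2}$. Since $Nh^\nu/p^2\to\infty$ as $N\to\infty$, Chernoff's bound shows that $n_l\ge cnh^\nu l^{-2}$ for all $l$, with probability at least $1-d^{-3}$. Thus

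$$V\le\frac C{nh^\nu},\qquad H\le\frac{Cp^2}{nh^\nu}.$$

Insert these bounds into (9). Its second term is at most $CL^\omega(r^{-1/2}+N^{-1})$, and $L^\omega/N\le CN^{-1/2}$. In its first term, $p\le C\log d$ if $n\le d^2$. If $n>d^2$, then $\sqrt{p/(nh^\nu)}\le CL^\omega r^{-1/2}$. The three exceptional events have total probability at most $d^{-2}$, which proves (a).

*Step 3: the design constants in case (b).* Here $b=b_0$. Fix a small $\eta\in(0,\pi/8)$. The trigonometric Remez inequality [3, Section 5.1] states that a trigonometric polynomial of degree $k$, bounded by one outside a subset of a period of measure $\sigma\le\pi/2$, is everywhere bounded by $e^{Ck\sigma}$ with $C$ absolute. Hence

$$\max|\tilde q|\le E\max_{[\eta,\pi/2]}|\tilde q|,\qquad E:=e^{C_1p\eta},$$

for an absolute constant $C_1$.

Divide $[\eta,\pi/2]$ into equal arcs of length between $1/(12pE)$ and $1/(6pE)$. By Bernstein's derivative inequality, $|\tilde q|\ge\max|\tilde q|/(2E)$ throughout one of them. The image of each arc has length at least $c(pE)^{-2}$ and lies in $[b\sin\eta,b]$. On this interval the law of $T(u)$ dominates a positive multiple of Lebesgue measure.

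Suppose $r^{-1/2}\le c'(pE)^{-2}$. For small $\eta$, the counting argument of Step 2 gives at least $c_\eta n(pE)^{-2}$ observations in each image, with probability at least $1-d^{-3}$. Thus $V\le H\le C_\eta p^2E^4/n$. Choose $\eta$ so that $p^4E^4\le CN^\epsilon$, and (9) gives the claim. If instead $r^{-1/2}>c'(pE)^{-2}$, then $\delta\ge2$ for large $C$. ∎

**Remark 5.1.** Theorem 5.1 also holds for a general elliptical vector $Z=\xi\Sigma^{1/2}U$, with $\mu$ the law of $R=\xi/\sqrt d$. Indeed, any two coordinates of $\sqrt d\,\Sigma^{1/2}U$ are within total variation distance $C/d$ of the corresponding coordinates of $G$ [9]. With $T$ and $\Psi_{jk}$ given by their Gaussian formulas, it follows that $\mathbb E[(\widehat T-T(u))^2\mid u]\le C/r$ and $\mathbb E[Y_jY_k\mid u]=\Psi_{jk}(u)+O(1/d)$. The additional error $CnH/d$ is absorbed in (9).

### 5.2 Lower Bound

**Theorem 5.2.** Fix $\alpha\in(0,2]$ and a radial law with $\mu([x,\infty))\le C_\mu x^{-\nu}$ for all $x>0$. There are $c>0$ and $N_0$ such that the following holds for $d\ge48$ and $N\ge N_0$. Put

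$$\delta_*=cL^{\kappa\nu/2}\sqrt{(\log d)/n}.$$

Consider the models in $\mathcal P(3,\alpha)$ with radial law $\mu$, $\|\Sigma\|_2\le2$, $\|\Theta\|_{L_1}\le3$, maximum degree at most two, and all nonzero $|\Theta_{jk}|\ge\delta_*$. For any estimators, even ones that know $\mu$, each of

$$\mathbb P(\|\widehat\Sigma-\Sigma\|_{\max}\ge\delta_*),\qquad\mathbb P(\|\widehat\Theta-\Theta\|_2\ge\delta_*),\qquad\mathbb P(\widehat{\mathcal G}\ne\mathcal G)$$

is at least $1/2$ for some such model.

*Proof.* We build a change of channel that hides a change of correlation, except on the observations with $u\lesssim L^{-\kappa}$.

*Step 1: a localized exponential sum.* Fix an integer $\ell>\nu/2$, and let $k$ be the largest odd integer with $3^{\ell k}\le N^{1/10}$. Define a polynomial $P$ by

$$P(\cos^2\vartheta)=\Big(\frac{\sin k\vartheta}{k\sin\vartheta}\Big)^\ell .$$

Then $P(1)=1$. By the Chebyshev recurrence, the absolute values of its coefficients sum to at most $3^{\ell k}$. Choose $a$ so that $z_*:=\sqrt{2\ell ka}$ satisfies $z_*^\alpha=L/10$, and put

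$$\chi(u)=e^{-au^2}P(e^{-au^2})=\sum_{i=1}^{\ell k}c_ie^{-iau^2}.$$

We have $\sum_ic_i=1$ and $\sum_i|c_i|\le N^{1/10}$. Since $|P(y)|\le\min\{1,(k^2(1-y))^{-\ell/2}\}$ on $[0,1]$,

$$|\chi(u)|\le C\min\{1,(h_*/u)^\ell\},\qquad h_*:=\frac1{k\sqrt a}\asymp L^{-\kappa}.$$

Also $\mathbb P(u\le y)\le C_\mu y^\nu$ and $2\ell>\nu$. Summing over dyadic intervals gives

$$\sup_{t\ge1}\mathbb E\,\chi(tu)^2\le Ch_*^\nu .\tag{10}$$

*Step 2: two channels.* Let $\gamma=c_0(Nh_*^\nu)^{-1/2}$, with $c_0$ small. Define odd functions by setting, for $z>0$,

$$g_0(z)=1-e^{-z^\alpha},\qquad g_*(z)=\sum_ic_iI(z>\sqrt{2ia}),\qquad g_1=\frac{g_0+\gamma g_*}{1+\gamma}.$$

For $z>z_*$ we have $g_*(z)=1$. For $0<z\le z_*$ and large $N$, we have $\gamma|1-g_*(z)|\le N^{-1/10}\le e^{-z^\alpha}$. Thus $0\le1-g_1(z)\le2e^{-z^\alpha}$ for all $z>0$.

Introduce the operators

$$\mathcal A_\theta g(z)=\frac1\theta\int_0^\theta g(z\cos\beta)\,d\beta,\qquad\mathcal Lg(u)=\sqrt{2/\pi}\;\mathbb E[G_1g(G_1/u)].$$

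The operators $\mathcal A_\theta$ commute with one another, being averages of dilations. For the step $g(z)=\operatorname{sign}(z)I(|z|>s)$ we have $\mathcal Lg(u)=\frac2\pi e^{-u^2s^2/2}$. Hence, when $G_1$ and $G_2$ have correlation $\sin\theta$, identity (2) reads

$$\mathbb E[g(G_1/u)\operatorname{sign}G_2]=\theta\,\mathcal L\mathcal A_\theta g(u).\tag{11}$$

By linearity, (11) holds for every mixture of steps against a finite signed measure. This covers all functions used below. Note also that $\mathcal Lg_*=\frac2\pi\chi$.

*Step 3: a path and a triangle.* Let $\theta_0=\pi/12$ and $\theta_1=(1+\gamma)\theta_0$, so that $\theta_1\le\pi/10$ for large $N$. For $e\in\{0,1\}$, a block of type $e$ consists of three binary variables with

$$\Sigma_{12}=\Sigma_{13}=\sin\theta_e,\qquad\Sigma_{23}=\sin^2\theta_0,\qquad o_1=\mathcal A_{\theta_{1-e}}g_e,\qquad o_2=o_3=\operatorname{sign}.$$

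These channels have error probability at most $\exp\{-(|z|/2)^\alpha\}$. Type $0$ is a path. Type $1$ is a triangle, with $\Theta_{23}\asymp\gamma$ and the other two edges of constant size.

By symmetry under a global sign change, the law of a block given $u$ is

$$\mathbb P(y\mid u)=\tfrac18\big\{1+\Psi_e(u)(y_1y_2+y_1y_3)+\psi\,y_2y_3\big\},\qquad\psi=\tfrac2\pi\arcsin(\sin^2\theta_0).$$

By (1), $|\Psi_e|\le2\theta_e/\pi\le1/5$, so all these probabilities exceed $1/20$. By (11) and commutativity,

$$\Psi_1-\Psi_0=\mathcal L\mathcal A_{\theta_0}\mathcal A_{\theta_1}(\theta_1g_1-\theta_0g_0)=\gamma\theta_0\,\mathcal L\mathcal A_{\theta_0}\mathcal A_{\theta_1}g_* .$$

The right side is $2\gamma\theta_0/\pi$ times an average of values $\chi(tu)$ with $t\ge1$. By (10), the Kullback–Leibler divergence between the two block laws, averaged over $u$, is at most $C\gamma^2h_*^\nu=Cc_0^2/N$.

*Step 4: many blocks.* Take $J=\lfloor d/6\rfloor\ge8$ mutually uncorrelated blocks. Let every remaining coordinate be uncorrelated with all others, with $Y_j=\operatorname{sign}(Z_j)I(|Z_j|>1)$. Set $X=Y$. In model $i$, for $1\le i\le J$, block $i$ has type $1$ and the other blocks have type $0$.

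At least half of the coordinates lie outside the blocks, so (A2) holds. Also $\|\Sigma-I_d\|_{L_1}\le2\sin(\pi/10)<2/3$, which gives the required bounds on $\Sigma$ and $\Theta$. The $J$ graphs are distinct. Any two of the models differ by at least $c\gamma$ in an entry of $\Sigma$ and in an entry of $\Theta$.

Reveal the radial variables to the statistician. The blocks are then conditionally independent. So the $n$-sample divergence of each model from the model with only type $0$ blocks is at most $Cc_0^2\log d$. By Fano's inequality, for small $c_0$, every test among the $J$ models has average error at least

$$1-\frac{Cc_0^2\log d+\log2}{\log J}\ge\frac12 .$$

Since $\gamma\asymp L^{\kappa\nu/2}N^{-1/2}$, all three claims follow. ∎

Combining Theorems 5.1(a) and 5.2 gives the following.

**Corollary 5.1 (minimax rate).** Let $\mu$ have a density of exact order $x^{-\nu-1}$ at infinity. Fix a sufficiently large $B$ and constants $M,s\ge3$. Consider the models in $\mathcal P(B,\alpha)$ with radial law $\mu$, $\|\Sigma\|_2\le B$, $\|\Theta\|_{L_1}\le M$, and at most $s$ nonzero entries per column of $\Theta$. If $n/\log d$ is large and $d\ge n(\log n)^{2\omega}$, then

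$$\sqrt{\frac{\log d}n}\,\Big(\log\frac n{\log d}\Big)^{\nu(\alpha+2)/(4\alpha)}$$

is, up to constants, the minimax rate for $\Sigma$ in the entrywise norm and for $\Theta$ in the spectral norm. It is also the order of the smallest edge strength that permits exact graph recovery.

## 6 Discussion and Comparison with Related Work

The method of [15] removes the radial variable by invariance. Here it serves as a source of information, and it allows the deterministic transformations of [15] to be replaced by unknown random ones. For the multivariate $t$ in high dimensions, the price is a power of a logarithm. Our positive results are consistent with the nonidentifiability theorems of [14, 23], because a Gaussian law falls under case (ii) of Theorem 3.1.

Several ingredients have a history in other settings.

- Non-Gaussianity identifies the linear errors-in-variables model [20], and changing variances identify linear simultaneous equations [21]. Dependence between coordinates permits deconvolution of a light-tailed signal with unknown additive noise [13]. These results use additivity on a known scale.
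- Identification from extreme observations goes back to [6], and the associated estimators generally converge at slower than parametric rates [1]. In our setting, merely averaging the observations with small $u$ balances a bias of order $u^2$ against a variance of order $1/(nu^\nu)$, which suggests the rate $n^{-2/(4+\nu)}$. Theorem 4.1 removes this polynomial loss.
- Extrapolation to zero noise is the idea of SIMEX [7], which simulates from a known noise law. Least squares extrapolation of analytic functions is studied in [8]. Ranking observations by a total score, as in Theorem 3.1(i), is familiar from item response theory [19].

The results have four limitations. First, the channels must be conditionally independent, and (A1) excludes gross errors whose probability stays constant as $|Z_j|\to\infty$. Second, the upper bounds need a growing effective rank, which excludes a pervasive common factor, and we do not claim that the term involving $r$ is optimal. Third, the lower bounds are worst-case statements that use binary channels, so better rates may be possible for narrower classes of noise. Fourth, for bounded radial variables we prove only consistency, and only under (A4) with $\mu$ known. Rates in that case remain open.

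## References

[1] D. Andrews and M. Schafgans. Semiparametric estimation of the intercept of a sample selection model. *Review of Economic Studies*, 65, 1998.

[2] R. F. Barber and M. Kolar. ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Annals of Statistics*, 46, 2018.

[3] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[4] P. Borwein and T. Erdélyi. Generalizations of Müntz's theorem via a Remez-type inequality for Müntz spaces. *Journal of the American Mathematical Society*, 10, 1997.

[5] T. Cai, W. Liu, and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, 106, 2011.

[6] G. Chamberlain. Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics*, 32, 1986.

[7] J. Cook and L. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association*, 89, 1994.

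[8] L. Demanet and A. Townsend. Stable extrapolation of analytic functions. *Foundations of Computational Mathematics*, 19, 2019.

[9] P. Diaconis and D. Freedman. A dozen de Finetti-style results in search of a theory. *Annales de l'Institut Henri Poincaré B*, 23, 1987.

[10] J. Fan, H. Liu, Y. Ning, and H. Zou. High dimensional semiparametric latent graphical model for mixed data. *Journal of the Royal Statistical Society B*, 79, 2017.

[11] K.-T. Fang, S. Kotz, and K. W. Ng. *Symmetric Multivariate and Related Distributions*. Chapman and Hall, 1990.

[12] M. Finegold and M. Drton. Robust graphical modeling of gene networks using classical and alternative t-distributions. *Annals of Applied Statistics*, 5, 2011.

[13] E. Gassiat, S. Le Corff, and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics*, 50, 2022.

[14] A. Katiyar, J. Hoffmann, and C. Caramanis. Robust estimation of tree structured Gaussian graphical models. *ICML*, 2019.

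[15] H. Liu, F. Han, and C.-H. Zhang. Transelliptical graphical models. *NIPS*, 2012.

[16] H. Liu, J. Lafferty, and L. Wasserman. The nonparanormal: Semiparametric estimation of high dimensional undirected graphs. *Journal of Machine Learning Research*, 10, 2009.

[17] P.-L. Loh and X. L. Tan. High-dimensional robust precision matrix estimation: Cellwise corruption under $\epsilon$-contamination. *Electronic Journal of Statistics*, 12, 2018.

[18] P.-L. Loh and M. Wainwright. High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Annals of Statistics*, 40, 2012.

[19] J. Ramsay. Kernel smoothing approaches to nonparametric item characteristic curve estimation. *Psychometrika*, 56, 1991.

[20] O. Reiersøl. Identifiability of a linear relation between variables which are subject to error. *Econometrica*, 18, 1950.

[21] R. Rigobon. Identification through heteroskedasticity. *Review of Economics and Statistics*, 85, 2003.

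[22] D. Rossell and P. Zwiernik. Dependence in elliptical partial correlation graphs. *Electronic Journal of Statistics*, 15, 2021.

[23] A. Zahin, R. Anguluri, L. Sankar, O. Kosut, and G. Dasarathy. Robust model selection of Gaussian graphical models. arXiv:2211.05690, 2022.
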